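# Cumulative Preference Handling in Flat Assumption-Based Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

ABA⁺, which adds preferences to Assumption-Based Argumentation (ABA), loses Cautious Monotonicity and Cumulative Transitivity under four of its five standard semantics. We show that modifying attacks locally cannot repair this: under grounded semantics, no such mechanism combines Cautious Monotonicity with the Principle of Maximal Elements, even assuming Contraposition. We then change the notion of defence as well, obtaining semantics ABA⋆.

For all flat frameworks and all preorders, ABA⋆ satisfies the Fundamental Lemma and the principles of Conflict Preservation, Empty Preferences and Maximal Elements. It satisfies Principle I except under complete semantics. It also has each form of the two inference properties that ABA has. When the sentence turned into a fact is an assumption, this needs a proviso implied by Contraposition, and some proviso is unavoidable.

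In finite frameworks, the grounded extension of ABA⋆ is computable in polynomial time. On finite frameworks closed under attack reversal, it is the greatest single-extension semantics satisfying Cautious Monotonicity and three further postulates.

## 1 Introduction

A basic requirement on non-monotonic reasoning is that conclusions can be used as lemmas. Adding a conclusion to the knowledge base should neither destroy conclusions (*Cautious Monotonicity*, MON) nor create new ones (*Cumulative Transitivity*, CUT); see (Kraus, Lehmann, and Magidor 1990). A formalism with preferences is further expected to respect them, in ways made precise by, among others, Brewka and Eiter (1999) and Amgoud and Vesic (2014).

In argumentation, preferences are usually handled by altering attacks and then applying the semantics of Dung (1995). An attack that relies on less preferred information is either discarded (e.g. Modgil and Prakken 2013) or reversed. Reversal underlies ABA⁺ (Čyras and Toni 2016a), an extension of Assumption-Based Argumentation (Bondarenko et al. 1997).

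Čyras and Toni (2016b) asked how far ABA⁺ meets both kinds of requirement while keeping the theory of ABA. They obtained the usual relations among semantics by assuming Contraposition, and verified several preference handling principles. However, they found that CUT and MON fail under grounded, ideal, preferred and complete semantics. This leaves a more basic question: can preferences be added to ABA at all without losing these properties?

We answer this question for flat frameworks in three steps.

1. **Local changes to attacks do not suffice** (Theorem 2). Whatever replaces the attacks that go against the preferences, grounded semantics violates MON or the Principle of Maximal Elements, even under Contraposition.
2. **A different notion of defence does** (Theorems 6 and 12). The resulting semantics, ABA⋆, have the structure of the ABA semantics and the same pattern of CUT and MON. The only condition on the rules arises when an assumption is itself made a fact. For finite frameworks the grounded extension is tractable (Proposition 7).
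3. **The grounded semantics of ABA⋆ is optimal** (Theorem 14). On finite reversal-closed frameworks, every single-extension semantics that satisfies MON and three further postulates accepts only assumptions that ABA⋆ accepts.

Section 2 gives background, and Section 3 proves the impossibility result. Section 4 defines ABA⋆. Sections 5, 6 and 7 treat its semantic, preference handling and inference properties. Section 8 discusses related work, and Section 9 concludes.

## 2 Preliminaries

A *framework* is a tuple $\mathcal F=(\mathcal L,\mathcal R,\mathcal A,\bar{\ },\leqslant)$, where:

- $\mathcal R$ is a set of rules $\varphi_0\leftarrow\varphi_1,\dots,\varphi_m$ over the language $\mathcal L$, with an empty body written $\top$;
- $\mathcal A\subseteq\mathcal L$ is a set of assumptions, each with a contrary $\overline\alpha\in\mathcal L$;
- $\leqslant$ is a preorder on $\mathcal A$, with strict part $<$.

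All frameworks are *flat*: no assumption is the head of a rule. They may be infinite unless stated otherwise, and we allow $\mathcal A=\emptyset$. We write ${\downarrow}\alpha=\{\beta\in\mathcal A:\beta<\alpha\}$.

A *deduction* is a finite proof tree built from $\mathcal R$ whose leaves are assumptions or $\top$. Its *support* is the set of assumptions at its leaves. The set $\mathit{Cn}(E)$ consists of the sentences that have a deduction with support contained in $E$.

**Definition 1.** An *attack* is a pair $(X,\alpha)$ such that $X$ is the support of a deduction of $\overline\alpha$. We call $X$ its *support* and $\alpha$ its *target*. A pair $(X,\alpha)$ is *weak* if $X\cap{\downarrow}\alpha\neq\emptyset$, and *normal* otherwise. It *lies in* $E$ if $X\cup\{\alpha\}\subseteq E$.

A set $E\subseteq\mathcal A$ *attacks* $\alpha$ if some attack $(X,\alpha)$ has $X\subseteq E$. It is *conflict-free* if no attack lies in it. It *defends* $\alpha$ if it attacks a member of the support of every attack on $\alpha$. In ABA, a conflict-free set is:

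- *admissible* if it defends its members;
- *complete* if it consists of exactly the assumptions it defends;
- *stable* if it attacks all other assumptions.

*Preferred* extensions are the maximal admissible sets, and the *grounded* extension is the least complete set. The *ideal* extension is the greatest admissible set contained in all preferred extensions.

ABA⁺ defines its $<$-semantics analogously, from a relation between sets. A normal attack $(X,\alpha)$ lets supersets of $X$ attack sets containing $\alpha$. A weak one lets sets containing $\alpha$ attack supersets of $X$.

A framework satisfies *Contraposition* if $((X\setminus\{\beta\})\cup\{\alpha\},\beta)$ is an attack whenever $(X,\alpha)$ is an attack and $\beta\in X$. We use the instances with $\beta<\alpha$.

**Definition 2.** For $\beta\in X\cap{\downarrow}\alpha$, the *reversal* of $(X,\alpha)$ at $\beta$ is $((X\setminus\{\beta\})\cup\{\alpha\},\beta)$. A *threat* is an attack or a reversal of an attack. A framework is *reversal-closed* if every threat is an attack.

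Thus Contraposition implies reversal-closure.

**Lemma 1.** *Reversals of threats are threats, and every weak threat has a normal reversal. A set is conflict-free iff no threat lies in it, iff no normal threat lies in it.*

*Proof.* Reversing $(X,\alpha)$ at $\beta$ and then at $\gamma<\beta$ gives the reversal of $(X,\alpha)$ at $\gamma$. The reversal at a minimal element of the finite set $X\cap{\downarrow}\alpha$ is normal. The last claim follows because reversal preserves $X\cup\{\alpha\}$. ∎

**Definition 3** (Čyras and Toni 2015; 2016b). Let $E$ be an extension of $\mathcal F$ and $\psi\in\mathit{Cn}(E)$. The *update* $\mathcal F'$ adds the rule $\psi\leftarrow\top$. In the STRICT setting, $\psi\notin\mathcal A$. In the ASM setting, $\psi\in\mathcal A$, and $\psi$ is removed from the assumptions; we say that it is *confirmed*.

Credulous CUT asks for an extension $D$ of $\mathcal F'$ with $\mathit{Cn}'(D)\subseteq\mathit{Cn}(E)$. Credulous MON asks for one with $\mathit{Cn}(E)\subseteq\mathit{Cn}'(D)$. The sceptical versions require the inclusion for every $D$.

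For single-extension semantics the two versions coincide. In both settings, ABA satisfies the credulous properties under all five semantics, except for MON under ideal semantics. It violates the sceptical ones under stable, preferred and complete semantics (Čyras and Toni 2015).

Finally, the *Principle of Maximal Elements* says that if $\leqslant$ is total and the set $M$ of maximal assumptions is conflict-free, then every extension contains $M$.

## 3 Limits of Modifying Attacks

We first describe what discarding and reversing attacks have in common.

**Definition 4.** A *local mechanism* replaces each attack $(X,\alpha)$ by a set of pairs $(P,Q)$ with $Q\ne\emptyset$ and $P\cup Q=X\cup\{\alpha\}$. This set depends only on $X$, $\alpha$ and the restriction of $<$ to $X\cup\{\alpha\}$. For a normal attack it is $\{(X,\{\alpha\})\}$.

A set $B$ *beats* $C$ if some attack yields a pair $(P,Q)$ with $P\subseteq B$ and $Q\subseteq C$. The mechanism's *grounded extension* is the least fixed point of
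$$\Delta(E)=\{\alpha: E\text{ beats every set that beats }\{\alpha\}\}.$$

Discarding weak attacks is a local mechanism, whether this is done always or after comparing $X$ with $\alpha$ by some lifting of $<$. So is replacing them by reversals. ABA⁺ replaces a weak attack by $(\{\alpha\},X)$, and in finite frameworks satisfying Contraposition its $<$-grounded extension is the fixed point above (Čyras and Toni 2016b, Proposition 4).

**Theorem 2.** *Suppose the grounded extension of a local mechanism fulfils the Principle of Maximal Elements on finite frameworks satisfying Contraposition. Then it violates both STRICT MON and ASM MON*

1. *on a finite reversal-closed framework with a total preorder, and*
2. *on a finite framework that satisfies Contraposition before and after the update.*

*Proof.* By the *conflict* $C$ we mean the attacks $(C\setminus\{z\},z)$ for $z\in C$. In all frameworks below, attacks have non-empty supports. Hence $\emptyset$ can beat only sets in which a weak attack lies.

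Let $\mathcal F_0$ have assumptions $a,b,c$, with $b$ and $c$ equally preferred and above $a$, and rules
$$p\leftarrow a,\qquad \overline c\leftarrow p,b,\qquad \overline b\leftarrow p,c,\qquad \overline a\leftarrow b,c.$$
Its attacks form the conflict $\{a,b,c\}$. By Maximal Elements, $\Delta(\emptyset)\neq\emptyset$. The set $\{b,c\}$ beats $\{a\}$ and is not beaten by $\emptyset$, so $a\notin\Delta(\emptyset)$. Exchanging names if necessary, $c\in\Delta(\emptyset)$. So for every pair $(P,\{c\})$ arising from this conflict, $\emptyset$ beats $P$. By locality, this stays true in any framework containing the conflict with the same strict preferences on it.

(1) Add $\overline b\leftarrow c$ to $\mathcal F_0$. Then still $c\in\Delta(\emptyset)$. Every set that beats $\{a\}$ contains $b$, so $a\in\Delta(\{c\})$. Thus $a$, $p$ and $c$ are grounded conclusions.

Now add $p\leftarrow\top$, or confirm $a$. Then $b$ and $c$ attack each other normally, and $a$, if present, is normally attacked by $\{b,c\}$. None of these supports is beaten by $\emptyset$. So the grounded extension is empty, and $c$ is lost.

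(2) Instead, extend $\mathcal F_0$ by assumptions $d,e$ and the conflicts $\{c,e\}$, $\{e,d\}$ and $\{d,b\}$. Take the partial order generated by $a<b<d$, $a<c$ and $e<c$. Contraposition holds.

Apply the argument used for $\mathcal F_0$ to the frameworks consisting of the single conflict $\{c,e\}$ and of the single conflict $\{d,b\}$. It shows that $\emptyset$ beats $P$ for every pair $(P,\{c\})$ arising from the former, and for every pair $(P,\{d\})$ arising from the latter. Hence $c\in\Delta(\emptyset)$. As $\{c\}$ beats $\{e\}$, we get $d\in\Delta(\{c\})$. As $\{d\}$ beats $\{b\}$, we get $a\in\Delta(\{d\})$.

Adding $p\leftarrow\top$, or confirming $a$, creates the conflict $\{b,c\}$ and preserves Contraposition. There is now a cycle of normal attacks from $c$ to $e$ to $d$ to $b$ to $c$. If $a$ is present, $\{b,c\}$ attacks it normally. Again the grounded extension is empty. ∎

## 4 ABA⋆

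In the proof above, $c$ is accepted because the attack from $\{a,b\}$ uses the less preferred $a$. But $a$ is then accepted too, and once it is a fact, the reason for ignoring the attack is gone.

We therefore ignore a weak threat only if its less preferred members cannot all be added to the extension. Whether this is so depends on the extension, so the approach is not local.

**Definition 5.** Let $Y,Z\subseteq\mathcal A$.

- $Y$ *defeats* $\alpha$ if some normal threat $(X,\alpha)$ has $X\subseteq Y$. We write $Y^+$ for the set of assumptions that $Y$ defeats.
- $Z$ *overrules* a threat $(X,\alpha)$ if the threat is weak and
$$X\setminus Z\subseteq{\downarrow}\alpha\qquad\text{or}\qquad X\cap{\downarrow}\alpha\cap Z^+\neq\emptyset .$$
- $\mathit{Def}(Y,Z)$ is the set of those $\alpha$ for which every threat $(X,\alpha)$ satisfies $X\cap Y^+\ne\emptyset$ or is overruled by $Z$.

The operator $\mathit{Def}$ is monotone in both arguments. Think of $Y$ as what has been established so far, and of $Z$ as the position being argued for. Ordinary defence must not be circular, whereas overruling may use the whole position.

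**Definition 6.** A set $Z\supseteq E$ is *founded over* $E$ if $\mathit{Def}(Y,Z)$ meets $Z\setminus Y$ whenever $E\subseteq Y\subsetneq Z$. We write $E^\star$ for the union of all sets founded over $E$.

**Definition 7.** A conflict-free set $E$ is:

- *⋆-admissible* if $E\subseteq\mathit{Def}(E,E)$;
- *⋆-stable* if $\mathcal A\setminus E\subseteq E^+$;
- *⋆-complete* if it is ⋆-admissible and $E^\star=E$;
- *⋆-preferred* if it is maximal ⋆-admissible;
- *⋆-grounded* if it is minimal ⋆-complete;
- *⋆-ideal* if it is maximal among the ⋆-admissible sets contained in all ⋆-preferred sets.

**Example 8.** In $\mathcal F_0$ above, $\{b,c\}$ overrules the threats to both its members, although neither $\{b\}$ nor $\{c\}$ overrules the threat to itself. So $\{b,c\}$ is founded over $\emptyset$, and it is the ⋆-grounded extension.

Now add $\overline b\leftarrow c$. The assumptions $a$ and $b$ face normal threats, and a set containing $c$ overrules the threat to $c$ only if it also contains $b$. Since $\emptyset^\star$ is conflict-free (Lemma 4), it is now empty.

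## 5 Properties of ABA⋆ Semantics

No form of Contraposition is assumed in this section.

**Lemma 3.** *The set $E^\star$ is founded over $E$, the map $E\mapsto E^\star$ is monotone and idempotent, and*
$$E\cup\mathit{Def}(E,E)\subseteq E^\star\subseteq E\cup\mathit{Def}(E^\star,E^\star).$$

*Proof.* Suppose $E\subseteq Y$ and $E^\star\not\subseteq Y$. Some $Z$ founded over $E$ is not contained in $Y$, so $\mathit{Def}(Y\cap Z,Z)$ meets $Z\setminus Y$. By monotonicity,
$$\mathit{Def}(Y,E^\star)\text{ meets }E^\star\setminus Y. \tag{1}$$

Hence $E^\star$ is founded over $E$. By (1) again, $E^\star\cup D$ is founded over any $D\supseteq E$, which gives monotonicity.

If $Z$ is founded over $E^\star$, then it is founded over $E$: use the hypothesis when $Y\supseteq E^\star$, and (1) otherwise. This gives idempotence.

The first inclusion holds because $E\cup\mathit{Def}(E,E)$ is founded over $E$. For the second, apply (1) to $Y=E^\star\setminus\{\alpha\}$ with $\alpha\in E^\star\setminus E$. ∎

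**Lemma 4 (Fundamental Lemma).** *Let $E$ be ⋆-admissible. Then $E^\star$ is ⋆-complete. Moreover, if $\alpha,\beta\in\mathit{Def}(E,E)$, then $D=E\cup\{\alpha\}$ is ⋆-admissible and $\beta\in\mathit{Def}(D,D)$.*

*Proof.* By Lemma 3 and monotonicity, it suffices to show that $E^\star$ is conflict-free.

Call $Y$ *safe* if it is conflict-free and the support of every normal threat to a member of $Y$ meets $Y^+$. Normal threats are never overruled, so $E$ is safe. Supports are finite, so Zorn's Lemma gives a maximal safe $Y$ with $E\subseteq Y\subseteq E^\star$.

Suppose $Y\neq E^\star$, and take $\gamma\in\mathit{Def}(Y,E^\star)\cap(E^\star\setminus Y)$. The support of every normal threat to a member of $Y\cup\{\gamma\}$ meets $Y^+$. Since $Y\cap Y^+=\emptyset$, no such support is contained in $Y$. So $Y^+$ is disjoint from $Y\cup\{\gamma\}$, and therefore no normal threat lies in $Y\cup\{\gamma\}$. By Lemma 1 this set is safe, contradicting maximality. ∎

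The next lemma will let us pass from arbitrary threats to defeats.

**Lemma 5.** *Let $Y$ be conflict-free, and let $E\subseteq Y$ satisfy $E\subseteq\mathit{Def}(E,Z)$ for some $Z$. If $(X,\alpha)$ is a threat with $X\subseteq Y$ and $X\cap{\downarrow}\alpha\subseteq E$, then $\alpha\in Y^+$. In particular, $E$ defeats everything it attacks.*

*Proof.* This is immediate for a normal threat. A weak one has a normal reversal, whose target is in $E$. The support of that reversal is contained in $Y\cup\{\alpha\}$ and meets $E^+$. As $E^+\cap Y=\emptyset$, we get $\alpha\in E^+$. For the last claim, take $Y=E$. ∎

**Theorem 6.** *In every flat framework:*

1. *$\emptyset^\star$ is the least ⋆-complete extension, and so the unique ⋆-grounded one;*
2. *every ⋆-admissible set is contained in a ⋆-preferred extension;*
3. *⋆-stable extensions are ⋆-preferred, and ⋆-preferred extensions are ⋆-complete;*
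4. *there is a unique ⋆-ideal extension, and it is ⋆-complete.*

*Proof.* (1) The empty set is ⋆-admissible, so this follows from Lemmas 3 and 4.

(2) By monotonicity, a conflict-free union of ⋆-admissible sets is ⋆-admissible. The union of a chain of conflict-free sets is conflict-free, so Zorn's Lemma applies.

(3) Let $E$ be ⋆-stable. The support of any threat to a member of $E$ contains an assumption outside $E$, which $E$ defeats. So $E$ is ⋆-admissible, and it is maximal conflict-free. If $E$ is ⋆-preferred, then $E^\star=E$ by Lemma 4.

(4) Let $I$ be the union of the ⋆-admissible sets contained in all ⋆-preferred extensions. It is conflict-free, and so it is the greatest such set. The set $I^\star$ is ⋆-admissible, and $I^\star\subseteq E^\star=E$ for every ⋆-preferred $E$. Hence $I^\star=I$. ∎

In ABA⁺, verifying $<$-admissibility is coNP-complete (Lehtonen, Wallner, and Järvisalo 2021). ABA⋆ avoids this cost, even though there may be exponentially many threats.

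**Proposition 7.** *In finite frameworks, $\mathit{Def}(Y,Z)$ and $E^\star$ are computable in polynomial time. Hence the ⋆-grounded extension can be computed, and ⋆-admissible, ⋆-complete and ⋆-stable sets recognised, in polynomial time.*

*Proof.* Let $H,K\subseteq\mathcal A$ with $|K|\le2$. We can decide whether some attack $(X,\alpha)$ has $K\subseteq X\subseteq H$. To do so, compute by forward chaining the pairs $(\varphi,X\cap K)$ such that $\varphi$ has a deduction with support $X\subseteq H$. There are at most four pairs per sentence, and a rule is processed by accumulating the possible unions along its body.

For $|K|\le1$ we can answer the same question about threats. A suitable reversal exists iff $\alpha\notin K$ and, for some $\gamma\in H$ with $\alpha<\gamma$, there is an attack $(X,\gamma)$ with
$$\{\alpha\}\cup(K\setminus\{\gamma\})\subseteq X\subseteq H\cup\{\alpha\}.$$

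Taking $H=Y\setminus{\downarrow}\alpha$ and $K=\emptyset$ decides whether $\alpha\in Y^+$. Further, $\alpha\notin\mathit{Def}(Y,Z)$ iff some threat to $\alpha$ has a support that

- avoids $Y^+\cup({\downarrow}\alpha\cap Z^+)$, and
- either avoids ${\downarrow}\alpha$ or contains some $\beta\notin Z\cup{\downarrow}\alpha$.

This takes linearly many questions of the above kind.

To compute $E^\star$, start with $Z=\mathcal A$. Grow $Y$ from $E$ by adding $Z\cap\mathit{Def}(Y,Z)$ until nothing changes. If $Y\ne Z$, replace $Z$ by $Y$ and repeat. By (1), the inclusion $E^\star\subseteq Z$ is maintained. The final $Z$ is founded over $E$: if $E\subseteq V\subsetneq Z$, then the first element added outside $V$ in the last round belongs to $\mathit{Def}(V,Z)$. So $Z=E^\star$, after $O(|\mathcal A|^2)$ evaluations of $\mathit{Def}$. ∎

## 6 Preference Handling Properties

We now consider the four principles studied by Čyras and Toni (2016b). Let $\sigma$ range over the five semantics.

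### 6.1 Conflict Preservation and Empty Preferences

Conflict Preservation forbids an extension to contain two assumptions of which one attacks the other. It holds because ⋆-$\sigma$ extensions are conflict-free. Empty Preferences demands agreement with ABA when there are no strict preferences. More is true.

**Proposition 8.** *If no attack is weak, the ⋆-$\sigma$ extensions are the $\sigma$ extensions of ABA. In a reversal-closed framework, the ⋆-stable extensions are the $<$-stable extensions of ABA⁺.*

*Proof.* Without weak attacks, threats are attacks and nothing is overruled. So $\mathit{Def}(Y,Z)$ is the set of assumptions that $Y$ defends, and $E^\star=E$ iff $E$ contains all that it defends. This gives the first claim.

A conflict-free $E$ is $<$-stable iff for each $\beta\notin E$ there is either a normal attack on $\beta$ with support in $E$, or a weak attack $(\{\beta\},\varepsilon)$ with $\varepsilon\in E$. Under reversal-closure, the second case yields the normal attack $(\{\varepsilon\},\beta)$. So the condition amounts to $\beta\in E^+$. ∎

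### 6.2 Maximal Elements

This principle holds in a form that does not need totality.

**Proposition 9.** *If $M$ is conflict-free and $\beta<\alpha$ for all $\alpha\in M$ and $\beta\in\mathcal A\setminus M$, then every ⋆-$\sigma$ extension contains $M$.*

*Proof.* Every threat $(X,\alpha)$ with $\alpha\in M$ satisfies $\emptyset\ne X\setminus M\subseteq{\downarrow}\alpha$, so $M$ overrules it. Hence $M\subseteq\mathit{Def}(\emptyset,M)$, and $M$ is founded over $\emptyset$. By Theorem 6, every extension contains $\emptyset^\star$. ∎

For instance, take the single rule $\overline\beta\leftarrow\alpha,\gamma$ with $\alpha<\beta$ and $\alpha<\gamma$. Čyras and Toni (2016b) note that it has no $<$-complete extension. Its only ⋆-$\sigma$ extension is $\{\beta,\gamma\}$.

### 6.3 Principle I

This principle, due to Brewka and Eiter (1999), says that $E_1=E_0\cup\{\alpha\}$ and $E_2=E_0\cup\{\beta\}$ are not both extensions when $\alpha,\beta\notin E_0$ and $\beta<\alpha$.

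**Proposition 10.** *Principle I holds for ⋆-stable, ⋆-preferred, ⋆-grounded and ⋆-ideal semantics.*

*Proof.* The last two semantics have unique extensions. For the first two, it suffices to show that if $E_1$ and $E_2$ are ⋆-admissible, then $E_1\cup E_2$ is conflict-free, and hence ⋆-admissible.

Suppose a normal threat $(X,\gamma)$ lies in $E_1\cup E_2$. It involves both $\alpha$ and $\beta$, so normality gives $\gamma\neq\alpha$. Thus $\gamma\in E_2$, and $E_2$ defeats a member of $X$, which can only be $\alpha$. The support of a normal threat to $\alpha$ omits $\beta$. So $E_0$ defeats $\alpha$, although $E_1$ is conflict-free. ∎

Complete semantics has to be excluded. Let $\alpha$ and $\gamma$ attack each other, let $\beta$ and $\delta$ attack each other, and let $\beta<\alpha$ be the only strict preference. No attack is weak, so $\{\alpha\}$ and $\{\beta\}$ are complete in ABA, ABA⁺ and ABA⋆. Contraposition holds, so this also refutes the $<$-complete case of the conjecture in Section 5.4 of (Čyras and Toni 2016b).

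## 7 Non-Monotonic Reasoning Properties

### 7.1 CUT and MON

The ASM setting needs a restriction, whatever the semantics. Take two assumptions $\beta<\alpha$ and the single rule $\overline\alpha\leftarrow\beta$. Maximal Elements and Conflict Preservation leave $\{\alpha\}$ as the only possible extension. Confirming $\alpha$ erases the conflict, and Maximal Elements then forces $\beta$ to be accepted. So CUT fails for every semantics that obeys these two principles and has extensions in both frameworks.

We call an update *faithful* if it is STRICT, or if it confirms $\psi$ and every reversal of an attack on $\psi$ is an attack. Under Contraposition, all updates are faithful.

Fix a ⋆-admissible set $E$ and a faithful update $\mathcal F'$ by some $\psi\in\mathit{Cn}(E)$. Put $P=\{\psi\}\cap\mathcal A$, so that $P\subseteq E$ by flatness. For $Y\subseteq\mathcal A$, write $Y'=Y\setminus P$. Threats are related as follows.

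- **(T1)** If $(X,\alpha)$ is a threat in $\mathcal F$ and $\alpha\notin P$, then $(X',\alpha)$ is a threat in $\mathcal F'$.
- **(T2)** For each threat $(W,\alpha)$ in $\mathcal F'$, there is a threat $(X,\alpha)$ in $\mathcal F$ with $W\subseteq X\subseteq W\cup E$.

For attacks, (T1) is immediate, and (T2) follows by replacing each use of $\psi\leftarrow\top$ with a deduction of $\psi$ from $E$. Both statements pass to reversals, by reversing the two corresponding attacks at the same assumption. The only case not covered is (T1) for a reversal of an attack on a confirmed $\psi$, and such a reversal is itself an attack by faithfulness. The same replacement shows that $\mathit{Cn}'(E')=\mathit{Cn}(E)$.

**Lemma 11.** *Let $Z\supseteq E$. Then $Z$ is conflict-free in $\mathcal F$ iff $Z'$ is conflict-free in $\mathcal F'$. In that case:*

1. *$Z'\cap\mathit{Def}(Y,Z)\subseteq\mathit{Def}'(Y',Z')$ whenever $Y\subseteq Z$;*
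2. *$\mathit{Def}'(Y',Z')\subseteq\mathit{Def}(Y,Z)$ whenever $E\subseteq Y\subseteq Z$.*

*Consequently, $Z$ is ⋆-admissible in $\mathcal F$ iff $Z'$ is ⋆-admissible in $\mathcal F'$.*

*Proof.* By (T2), a threat lying in $Z'$ gives one lying in $Z$. Conversely, let a normal threat $(X,\alpha)$ lie in $Z$. If $\alpha\notin P$, then (T1) gives a threat lying in $Z'$. If $\alpha\in P$, then $E$ defeats some $\beta\in X$, and $\beta\notin E$. Applying (T1) to this threat to $\beta$ again gives one lying in $Z'$.

(1) Let $\alpha\in Z'\cap\mathit{Def}(Y,Z)$, let $(W,\alpha)$ be a threat in $\mathcal F'$, and take $X$ as in (T2). A member of $X$ defeated by $Y$ or by $Z$ is outside $Z$, so it belongs to $W$. By (T1) it is defeated in $\mathcal F'$ by $Y'$ or by $Z'$, respectively.

The remaining case is $X\setminus Z\subseteq{\downarrow}\alpha$. Then $W\setminus Z'\subseteq{\downarrow}\alpha$. Also $W\setminus Z'\neq\emptyset$, since $Z'$ is conflict-free and contains $\alpha$. So $(W,\alpha)$ is weak and is overruled by $Z'$.

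(2) Let $V\in\{Y,Z\}$, and suppose $V'$ defeats $\beta$ in $\mathcal F'$. By (T2) there is a threat $(X,\beta)$ in $\mathcal F$ with $X\subseteq V$ and $X\cap{\downarrow}\beta\subseteq E$. By Lemma 5, $V$ defeats $\beta$ in $\mathcal F$.

Now let $\alpha\in\mathit{Def}'(Y',Z')$, and let $(X,\alpha)$ be any threat in $\mathcal F$. By (T1), either $Y'$ defeats a member of $X'$ or $Z'$ overrules $(X',\alpha)$. Both alternatives carry over to $\mathcal F$, by the previous paragraph and the equality $X'\setminus Z'=X\setminus Z$.

The last claim follows by taking $Y=Z$, since $P\subseteq E\subseteq\mathit{Def}(Z,Z)$. ∎

**Theorem 12.** *For all flat frameworks and all faithful updates, ABA⋆ satisfies credulous CUT and MON under stable, preferred, complete and grounded semantics, and CUT under ideal semantics.*

*Proof.* Let $E$ be a ⋆-$\sigma$ extension. By Lemma 11, $E'$ is ⋆-admissible in $\mathcal F'$. In the first four cases we show that $E'$ is a ⋆-$\sigma$ extension of $\mathcal F'$, which suffices because $\mathit{Cn}'(E')=\mathit{Cn}(E)$.

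*Stable.* By (T1), $E'$ defeats all that $E$ defeats.

*Preferred.* A ⋆-admissible superset of $E'$ has the form $Z'$ with $Z\supseteq E$. By Lemma 11, $Z$ is ⋆-admissible, so $Z=E$.

*Complete.* Write $(E')^\star$, computed in $\mathcal F'$, as $Z'$ with $Z\supseteq E$. It is conflict-free by Lemma 4. By Lemma 11(2), $Z$ is founded over $E$. So $Z=E$.

*Grounded.* By the previous case $E'$ is ⋆-complete, so it remains to show that it is founded over $\emptyset$. Let $V\subsetneq E'$ and $Y=V\cup P$. As $E$ is founded over $\emptyset$, the set $\mathit{Def}(Y,E)$ meets $E\setminus Y=E'\setminus V$. By Lemma 11(1), so does $\mathit{Def}'(V,E')$.

*Ideal.* Let $J$ be the ⋆-ideal extension of $\mathcal F'$. Each ⋆-preferred extension $Z$ of $\mathcal F$ contains $E$. By the preferred case, $Z'$ is ⋆-preferred in $\mathcal F'$, so $J\cup E'\subseteq Z'$. Thus $J\cup E'$ is conflict-free, and hence ⋆-admissible. By Lemma 11, $J\cup E$ is ⋆-admissible in $\mathcal F$, and it is contained in every such $Z$. Therefore $J\subseteq E'$, which gives CUT. ∎

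By Proposition 8, the counterexamples for ABA are also counterexamples for ABA⋆. This completes Table 1.

| | Grounded | Ideal | Stable | Preferred | Complete |
|---|---|---|---|---|---|
| ABA⁺: CUT, MON | ✗ | ✗ | ✗ (✓) | ✗ (✗) | ✗ (✗) |
| ABA and ABA⋆: CUT | ✓ | ✓ | ✗ (✓) | ✗ (✓) | ✗ (✓) |
| ABA and ABA⋆: MON | ✓ | ✗ | ✗ (✓) | ✗ (✓) | ✗ (✓) |

*Table 1: Sceptical properties, with credulous ones in parentheses. The first row is from (Čyras and Toni 2016b) and assumes Weak Contraposition (Čyras and Toni 2016c). The entries for ABA⋆ cover all STRICT updates and all faithful ASM updates.*

### 7.2 Optimality

Example 8 shows that ABA⋆ can be more cautious than ABA⁺. We now show that, given three further postulates, MON forces all of this caution.

Let $\mathcal K$ be the class of finite reversal-closed frameworks. In $\mathcal K$ threats are attacks, and confirming an assumption stays within $\mathcal K$. Any finite framework can be put into $\mathcal K$ without changing its threats, by taking fresh contraries and one rule $\overline\alpha\leftarrow X$ per threat $(X,\alpha)$. We realise prescribed sets of attacks in the same way below.

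**Definition 9.** A *single-extension semantics* $g$ assigns a set of assumptions $g(\mathcal F)$ to each $\mathcal F\in\mathcal K$. We consider four postulates.

- **Reinstatement.** $g(\mathcal F)$ is conflict-free and contains every assumption that it defends.
- **Deadlock.** If every assumption is the target of a normal attack and no attack has empty support, then $g(\mathcal F)=\emptyset$.
- **Persistence.** Let $E=g(\mathcal F)$. Let $\mathcal F_1\in\mathcal K$ have assumptions $\mathcal A_1\supseteq E$, with the two preorders agreeing on $\mathcal A\cap\mathcal A_1$. Suppose that every attack of $\mathcal F_1$ on a member of $E$ is an attack of $\mathcal F$, and that every attack of $\mathcal F$ with support in $E$ and target in $\mathcal A_1$ is an attack of $\mathcal F_1$. Then $E\subseteq g(\mathcal F_1)$.
- **MON.** STRICT MON and ASM MON hold for updates that stay in $\mathcal K$.

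Persistence says that a position remains accepted if it keeps its attacks and faces no new ones. The four postulates together exclude one form of circular defence.

**Lemma 13.** *Let $g$ satisfy the four postulates, let $\mathcal F\in\mathcal K$, and let $E=g(\mathcal F)$. There is no non-empty $U\subseteq E$ with attacks $(X_\alpha,\alpha)$, for $\alpha\in U$, such that*

- *(a) $E\setminus U$ attacks no member of any $X_\alpha$, and*
- *(b) $(X_\alpha\setminus E)\cap{\downarrow}\alpha=\emptyset$ for all $\alpha\in U$.*

*Proof.* Suppose there is, and let $B=\bigcup_{\alpha\in U}(X_\alpha\setminus E)$. Each $X_\alpha\setminus E$ is non-empty, because $E$ is conflict-free.

Form $\mathcal F_1$ on $E\cup B$ with the inherited preorder. Its attacks are those of $\mathcal F$ that lie in $E\cup B$, together with $(\{\beta\},\beta)$ for $\beta\in B$. For each $\alpha\in U$, also include a fresh sentence $p_\alpha$ and the rules
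$$p_\alpha\leftarrow X_\alpha\cap E,\qquad \overline\alpha\leftarrow p_\alpha,\ X_\alpha\setminus E.$$
These create no further attack. Then $\mathcal F_1\in\mathcal K$, and $E\subseteq g(\mathcal F_1)$ by Persistence.

Add the facts $p_\alpha$ one at a time. Each adds only the attack $(X_\alpha\setminus E,\alpha)$, which is normal by (b). So we stay in $\mathcal K$, and $E$ remains accepted by MON. Next, confirm the members of $E\setminus U$ one at a time. We reach a framework $\mathcal F_2$ on $U\cup B$ with $U\subseteq g(\mathcal F_2)$.

Every assumption of $\mathcal F_2$ is the target of a normal attack. The attacks that we added have supports meeting $B$. So an attack of $\mathcal F_2$ with empty support would come from an attack of $\mathcal F$ with support in $E\setminus U$ and target in $U\cup B$. Conflict-freeness and (a) exclude this. By Deadlock, $g(\mathcal F_2)=\emptyset$, a contradiction. ∎

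**Theorem 14.** *On finite reversal-closed frameworks, ⋆-grounded semantics is the greatest single-extension semantics satisfying Reinstatement, Deadlock, Persistence and MON. That is, it satisfies them, and every $g$ that satisfies them has $g(\mathcal F)\subseteq\emptyset^\star$ for all $\mathcal F\in\mathcal K$.*

*Proof.* We first check the postulates for $E=\emptyset^\star$.

- By Lemma 5, whatever $E$ defends belongs to $\mathit{Def}(E,E)=E$. This gives Reinstatement.
- Under the hypothesis of Deadlock, $\mathit{Def}(\emptyset,Z)=\emptyset$ for all $Z$. So $E=\emptyset$.
- Under the hypothesis of Persistence, let $Y\subseteq E$. Defeats of members of $\mathcal A_1$ by $Y$ or $E$ survive in $\mathcal F_1$, and no threat to a member of $E$ is new. So $E\cap\mathit{Def}(Y,E)\subseteq\mathit{Def}_1(Y,E)$, and $E$ is founded over $\emptyset$ in $\mathcal F_1$.
- MON holds by Theorem 12.

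Now let $g$ satisfy the postulates and let $E=g(\mathcal F)$. We show in three steps that $E$ is founded over $\emptyset$.

*Step 1: $E$ defeats everything it attacks.*

Suppose $E$ attacks $\delta$, but only weakly. Let $U$ be the set of those $\alpha<\delta$ that occur in the support $X\subseteq E$ of some attack on $\delta$. Then $U\neq\emptyset$, and $E\setminus U$ does not attack $\delta$.

For $\alpha\in U$, let $(X_\alpha,\alpha)$ be the reversal at $\alpha$ of such an attack. Then $X_\alpha\setminus E=\{\delta\}$ and $\delta\not<\alpha$. This contradicts Lemma 13.

*Step 2: if $(X,\alpha)$ is an attack with $\alpha\in E$ and $X\cap E^+=\emptyset$, then $X\setminus E\subseteq{\downarrow}\alpha$.*

Suppose $\beta\in X\setminus E$ and $\beta\not<\alpha$. Form $\mathcal F_1$ on $E\cup X\cup\{u,v\}$, where $u$ and $v$ are fresh and each is incomparable to every other assumption. Its attacks are $(X,\alpha)$, the reversals of $(X,\alpha)$, and
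$$(\{\alpha\},u),\qquad(\{u\},v),\qquad(\{v\},\beta).$$
By Lemma 1, $\mathcal F_1\in\mathcal K$. By Step 1, $E$ attacks no member of $X$ in $\mathcal F$, so Persistence gives $E\subseteq g(\mathcal F_1)$.

The supports of $(X,\alpha)$ and of its reversals all contain $\beta$. So Reinstatement puts first $v$, and then all of $X\setminus\{\beta\}$, into $g(\mathcal F_1)$. Hence $g(\mathcal F_1)$ consists of all assumptions except $u$ and $\beta$.

Take $U=\{\alpha,v\}$, $X_\alpha=X$ and $X_v=\{u\}$. Every support in $\mathcal F_1$ contains one of $\alpha,\beta,u,v$, so $g(\mathcal F_1)\setminus U$ attacks nothing. Also $\beta\not<\alpha$ and $u\not<v$. This contradicts Lemma 13 for $\mathcal F_1$.

*Step 3: $E$ is founded over $\emptyset$.*

Let $Y$ be the least fixed point of $V\mapsto E\cap\mathit{Def}(V,E)$. If $Y=E$, then $E$ is founded over $\emptyset$, as in the proof of Proposition 7. So suppose that $U=E\setminus Y$ is non-empty.

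For each $\alpha\in U$, choose an attack $(X_\alpha,\alpha)$ that is not overruled by $E$ and has $X_\alpha\cap Y^+=\emptyset$. The set $X_\alpha\setminus E$ is non-empty, so it cannot be contained in ${\downarrow}\alpha$, or the attack would be overruled. By Step 2, $X_\alpha$ meets $E^+$. As the attack is not overruled,
$$X_\alpha\cap E^+\cap{\downarrow}\alpha=\emptyset. \tag{2}$$
Hence the support of every reversal of $(X_\alpha,\alpha)$ also meets $E^+$.

Form $\mathcal F_1\in\mathcal K$ with the assumptions and preorder of $\mathcal F$. Keep only the attacks with support in $E$, the chosen attacks $(X_\alpha,\alpha)$, and the reversals of both kinds. Persistence gives $E\subseteq g(\mathcal F_1)$.

Every attack of $\mathcal F_1$ has its support inside $E$ or meeting $E^+$. In the former case its target is in $E^+$, by Step 1. So in $\mathcal F_1$ the set $E$ defends everything outside $E^+$, and Reinstatement gives $g(\mathcal F_1)=\mathcal A\setminus E^+$.

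We apply Lemma 13 to $\mathcal F_1$, $U$ and the chosen attacks. Condition (b) is (2). For (a), consider an attack of $\mathcal F_1$ with support in $g(\mathcal F_1)\setminus U$. That support avoids $E^+$, so it is contained in $E\setminus U=Y$. Since $Y\subseteq\mathit{Def}(Y,E)$, Lemma 5 places the target in $Y^+$, which is disjoint from every $X_\alpha$. Both conditions hold, a contradiction. ∎

The postulates mention neither overruling nor CUT, and none of them requires a preferred assumption to prevail. Maximal Elements, CUT and tractability are thus properties of the greatest solution, without having been assumed.

## 8 Related and Future Work

The properties studied here, and the question they raise, come from Čyras and Toni (2015; 2016b). Without preferences, cumulativity of grounded semantics was also proved for a broad class of systems by Borg and Straßer (2018). With preferences, Dung (2016) studies credulous cumulativity under stable and complete semantics for rule-based systems. Heyninck and Straßer (2021) and Arieli and Heyninck (2023) investigate prioritised assumption-based frameworks, with contraposition in a central role. These works use preferences to determine a defeat relation and keep the usual notion of defence. Theorem 2 identifies a limit of that approach, for mechanisms that are local in our sense.

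Čyras and Toni (2016c) relax Contraposition to Weak Contraposition. Dimopoulos et al. (2024) redefine the ABA⁺ semantics through set-to-set attacks, motivated in part by the possible absence of complete and grounded extensions. Our contribution beyond this line of work is to obtain existence together with CUT, MON and tractability, and to prove optimality.

Several ingredients have precedents.

- Reversal of attacks is due to Amgoud and Vesic (2014) and, in ABA, to Čyras and Toni (2016a). Reading it as contraposition appears in (Heyninck, Pardo, and Straßer 2017) and underlies Weak Contraposition.
- The second clause of overruling resembles the device of Brewka (1996), by which a rule helps to defeat less preferred rules.
- Foundedness adapts unfounded sets (Van Gelder, Ross, and Schlipf 1991) and strong admissibility (Baroni and Giacomin 2007). The nested iteration in Proposition 7 is the standard one for Büchi games.
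- The proof of Lemma 4 follows Dung (1995).
- Persistence is modelled on the properties of Rienstra, Sakama, and van der Torre (2015) and on monotonicity in the sense of Maskin (1999).

Three questions remain open. We have not treated non-flat frameworks. The proof of Theorem 14 uses incomparable assumptions, so we do not know the greatest solution when the postulates are imposed only for total preorders. Finally, although some restriction on ASM updates is necessary, another semantics might need only Weak Contraposition in place of faithfulness.

## 9 Conclusions

Preferences can be added to flat ABA without giving up its semantic structure, its tractable grounded extension, or, for faithful updates, its forms of CUT and MON. No local modification of attacks that respects maximal elements achieves this. It is achieved by ignoring a weak threat only when its less preferred members cannot all join the extension. On finite reversal-closed frameworks, the resulting grounded semantics accepts as much as Reinstatement, Deadlock, Persistence and MON allow.
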